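\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\ps}{\mathbf{p}^{\star}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Nt}{\tilde{\mathcal{N}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{How Many Receivers Does Intervention Need?\\ Unique Equilibria in Power Control Games\\ With Aggregate Monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An intervention device disciplines $N$ selfish transmitters by threatening to jam them. The known rules that make a target power profile the only equilibrium use individual transmit powers, which takes $N$ measurements. We study what can be done with fewer. A static Lipschitz rule can make the target the only equilibrium, mixed ones included, only if the target satisfies a linear spanning condition in the receiver gains. The condition is sufficient when the power budget is large and utilities are concave in the logarithm of the signal-to-interference-and-noise ratio (SINR). For almost every target, such rules therefore need as many receivers as there are users below full power. We then show that memory can replace receivers. For known log-SINR utilities and almost every network, one receiver with arbitrary gains yields a unique subgame perfect equilibrium of the finitely repeated game, in which the target is played without jamming in all but a bounded number of slots. The budget threshold for this cannot be lowered even with perfect monitoring, and zero-mean measurement errors bounded by $\sigma$ cost a further fraction $O(\sigma)$ of the slots. We also show that two receivers generically suffice for a static rule if only pure equilibria count and at least two users are below full power, and that one receiver generically suffices to steer myopic users to any positive target in $N+2$ steps, given explicit power budgets.
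\end{abstract}

\section{Introduction}

When wireless links share a channel, a link that cares only about its own signal-to-interference-and-noise ratio (SINR) transmits at full power. Distributed power control algorithms \cite{Yates,Chiang} reach better operating points, but only if the users follow them. Intervention \cite{Park} supplies the missing incentive without money. A device listens to the network and jams it according to a rule announced in advance.

Xiao, Park, and van der Schaar \cite{XPS} introduced intervention in power control. They showed that any positive target can be made the only pure Nash equilibrium (NE) if the device knows each transmit power, which it obtains from measurements at $N$ locations. With one aggregate measurement, their first-order rules still make the target a NE, but generically not the only one once three users are to stay below full power. This leaves a basic question open. Is the loss of uniqueness due to the simple rules, or must the monitoring hardware grow with the network? They also left noisy monitoring for future work.

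Related work does not answer this question. The folk theorem with intervention in \cite{XPSrep} assumes perfect monitoring, and \cite{XS} supports time sharing with a noisy aggregate signal. Both construct one good equilibrium of an infinitely repeated game, without uniqueness. Noisy monitoring of individual users is studied for random access in \cite{Canzian}. In economics, group penalties \cite{Holmstrom} and ambient taxes \cite{Segerson} depend only on an aggregate, but they are paid in money. Money is also the instrument in recent work on steering learners \cite{Zhang} and on deposits in finitely repeated games \cite{Deposits}. A jammer has no individual accounts, since its one action hurts all users at once.

We show that the answer depends on whether the device has memory. There are two main results.

\emph{Without memory, the number of receivers grows with the network.} Theorem~\ref{thm:span} gives a spanning condition that is necessary for a static Lipschitz rule to make the target the only NE, mixed equilibria included. It is sufficient for utilities concave in log SINR, given a large enough power budget. If $N'$ users are to stay below full power, almost every target requires at least $N'$ receivers.

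\emph{With memory, one receiver is enough.} Theorem~\ref{thm:memory} constructs a rule under which far-sighted users have exactly one subgame perfect equilibrium in a frame of $T$ slots. They play the target, unjammed, in all but $O(1+\sigma T)$ slots, where $\sigma$ bounds a zero-mean measurement error. The budget only has to exceed a threshold that also binds under perfect monitoring. The designer must know the utilities. For log-SINR utilities, the only condition on the network is that $N$ normalized interference levels be distinct. For Shannon rates we also require either weak interference or an on-off schedule as the target.

Two further results use the solution concepts of \cite{XPS} and need no knowledge of utilities. If only pure equilibria count and $N'\ge2$, two receivers suffice in almost every network, while one may fail under every rule (Theorem~\ref{thm:two}). If users follow the myopic adjustment process of \cite{XPS}, one receiver generically steers them to the target in $N+2$ steps (Theorem~\ref{thm:steer}). Both results hold above explicit budgets.

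Sections~\ref{sec:model} and \ref{sec:design} give the model and the design criteria. Sections~\ref{sec:static} and \ref{sec:dynamic} analyze static and time-varying rules. Section~\ref{sec:impl} compares the schemes, and Section~\ref{sec:concl} concludes. The main proofs are in the appendices.

\section{Model of Power Control With Aggregate Monitoring}\label{sec:model}

We use the network model of \cite{XPS}. Each user $i\in\{1,\ldots,N\}$, $N\ge2$, chooses a power $p_i\in[0,P_i]$, and the device chooses $p_0\in[0,P_0]$, where $P_0>0$ is its power budget. We write $\p=(p_1,\ldots,p_N)$ and $\PP=(P_1,\ldots,P_N)$. The SINR of user $i$ is
\[
\frac{h_{ii}p_i}{h_{i0}p_0+\sum_{j\ne i}h_{ij}p_j+n_i},
\]
where $h_{ii},h_{i0},n_i>0$, $h_{ij}\ge0$, and the sum runs over the other users. Put $a_{ij}=h_{ij}/h_{i0}$ and $\nu_i=n_i/h_{i0}$. The SINR is then $h_{ii}/h_{i0}$ times
\begin{equation}
\gamma_i(p_0,\p)=\frac{p_i}{p_0+b_i(\p)},\qquad b_i(\p)=\nu_i+\sum_{j\ne i}a_{ij}p_j .
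\end{equation}

User $i$ maximizes the expectation of a utility $U_i(\gamma_i)$. We always assume that $U_i$ is continuously differentiable on $(0,\infty)$ with $U_i'>0$, and that $U_i(0)=U_i(0^+)$, possibly $-\infty$. We call $U_i$ \emph{dB-concave} if $t\mapsto U_i(e^t)$ is concave, a common assumption in network utility maximization \cite{Chiang}. Examples are $\log\gamma$ and $-1/\gamma$. The \emph{Shannon utility} $\log(1+h_{ii}\gamma/h_{i0})$ is not dB-concave.

The device has $m$ receivers, each of which measures total receive power. Let $g_i\in(0,\infty)^m$ list the gains from user $i$ to these receivers, and let $G$ be the matrix with columns $g_i$. After subtracting its known noise floor, the device obtains the signal
\[
y=G\p=\sum_i p_ig_i\in\R^m .
\]
The two technologies of \cite{XPS} are the cases $m=1$ and $\operatorname{rank}G=N$. The designer knows the network parameters and commits to its rule.

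\section{Design of Intervention Rules}\label{sec:design}

\subsection{Design Criteria}

Fix a target $\ps\in\prod_i(0,P_i]$ and let $y^\star=G\ps$. Let $D_i=P_i-p_i^\star$, $\Nt=\{i:D_i>0\}$, and $N'=|\Nt|$. A \emph{static rule} is a function $f:\R^m\to[0,P_0]$. It induces the one-shot game with payoffs $U_i(\gamma_i(f(G\p),\p))$.

\begin{definition}
A static rule with $f(y^\star)=0$ \emph{strongly sustains} $\ps$ if $\ps$ is the only pure NE. It \emph{fully sustains} $\ps$ if $\ps$ is the only NE when mixed strategies are allowed.
\end{definition}

Strong sustainment is the criterion of \cite{XPS} and does not depend on the utilities. A NE is \emph{strict} if each user's best response to it is unique.

\subsection{Performance Benchmarks}

Let $\theta_i(\p)=b_i(\p)/p_i$ be the inverse normalized SINR without jamming, and let $\theta_i^\star=\theta_i(\ps)$. Three budgets will appear:
\begin{equation}
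PB^-=\max_i\,\bigl(P_i\theta_i^\star-b_i(\PP)\bigr),\qquad
PB=\max_i D_i\theta_i^\star,\qquad
PB^+=\max_i\frac{D_i\,b_i(\PP)}{p_i^\star}.
\end{equation}
Since $b_i(\ps)\le b_i(\PP)$, we have $PB^-\le PB\le PB^+$. The value $PB$ is the least budget at which a static rule with $f(y^\star)=0$ makes $\ps$ a NE \cite{Park,XPS}. The value $PB^+$ is the threshold assumed by the budget-limited adjustment method in \cite[Algorithm~3]{XPS}. The inequality $P_0>PB^-$ says that every user prefers the outcome $(0,\ps)$ to $(P_0,\PP)$, which is the individual rationality condition of \cite{XPSrep}.

\subsection{Two Basic Facts}

Under a static rule, zero power is never a best response. At $p_i>0$, a one-sided derivative of $\gamma_i$ with respect to $p_i$ equals
\begin{equation}\label{eq:der}
\frac{\gamma_i^2}{p_i}\left(\frac{f(G\p)+b_i(\p)}{p_i}-\partial_if\right),
\end{equation}
where $\partial_if$ is the corresponding derivative of $f(G\p)$, whenever the latter exists. The second fact is the scaling argument of Yates \cite{Yates}.

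\begin{lemma}\label{lem:yates}
Let $\p$ be positive. If $p_j>p_j^\star$ for some $j$, then some user $i$ has $p_i>p_i^\star$ and $\theta_i(\p)<\theta_i^\star$. If $p_j<p_j^\star$ for some $j$, then some user $i$ has $p_i<p_i^\star$ and $\theta_i(\p)>\theta_i^\star$.
\end{lemma}
\begin{IEEEproof}
In the first case let $i$ attain $t=\max_jp_j/p_j^\star>1$. Since $\nu_i>0$, we have $b_i(\p)<t\,b_i(\ps)$, while $p_i=tp_i^\star$. In the second case use the minimum ratio.
\end{IEEEproof}

\section{Analysis of Static Intervention Rules}\label{sec:static}

\subsection{Monitoring Requirement for Full Sustainment}

The first theorem characterizes the targets that a given set of receivers can enforce.

\begin{theorem}\label{thm:span}
For any network, any $G$, and any target $\ps$, the following are equivalent.
\begin{enumerate}
\item[(a)] There is $\lambda\in\R^m$ such that
\begin{equation}\label{eq:span}
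\langle\lambda,g_i\rangle=\theta_i^\star\ \ (i\in\Nt),\qquad
\langle\lambda,g_i\rangle\le\theta_i^\star\ \ (i\notin\Nt).
\end{equation}
\item[(b)] For some $P_0$, a single Lipschitz static rule makes $\ps$ a strict NE and fully sustains it for all dB-concave utilities.
\item[(c)] For some $P_0$ and some utilities, a Lipschitz static rule fully sustains $\ps$.
\item[(d)] For some $P_0$, a continuous static rule makes $\ps$ a strict NE and fully sustains it for the utilities $U_i(\gamma)=-1/\gamma$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:span}.
\end{IEEEproof}

The number $\theta_i^\star$ is the extra jamming that user $i$ would accept in exchange for one more unit of power. We may read $\lambda$ as one price per receiver, paid in jamming. The theorem then says that nonlinear rules can fully sustain only those targets whose first-order conditions are met by linear prices on the measured quantities. A kink in the rule can make other targets equilibria, but another equilibrium then remains. To find it, we smooth the rule, as Nash did for his demand game \cite{Nash}.

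One receiver with gains proportional to $\theta_i^\star$ satisfies \eqref{eq:span}, and so does any $G$ of rank $N$. Receivers that are not matched to the target are needed in large numbers.

\begin{corollary}\label{cor:generic}
Fix the network, $G$, and the set $\Nt$. If $m<N'$, then for almost every $(p_i^\star)_{i\in\Nt}$, no Lipschitz static rule fully sustains $\ps$, whatever the budget and the utilities.
\end{corollary}
\begin{IEEEproof}
Choose $x\ne0$ with $\sum_{i\in\Nt}x_ig_i=0$. Then \eqref{eq:span} forces $\sum_{i\in\Nt}x_i\theta_i(\ps)=0$. The left side is a rational function of the target. It is not identically zero, because it is unbounded as $p_i^\star\to0$ for any $i$ with $x_i\ne0$. Hence its zero set has measure zero.
\end{IEEEproof}

In particular, almost every target with exactly one user at full power needs at least $N-1$ receivers.

\subsection{Monitoring Requirement for Strong Sustainment}

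If mixed equilibria are disregarded, the requirement drops to two receivers.

\begin{theorem}\label{thm:two}
Suppose that $N'\ge2$.
\begin{enumerate}
\item[(i)] Let $m=1$. If one user is the unique maximizer over $\Nt$ of both $g_iD_i$ and $\theta_i^\star/g_i$, then no static rule, continuous or not, strongly sustains $\ps$.
\item[(ii)] Let $m=2$, and fix $\PP$, $\ps$, and $(a_{ij})$. For almost every $(\nu_1,\ldots,\nu_N,G)$ and every $P_0>PB$, a Lipschitz static rule strongly sustains $\ps$ as a strict NE.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:two}, which also lists the genericity conditions.
\end{IEEEproof}

With two receivers, each user moves the signal in its own direction. The rule in (ii) punishes only along thin cones around these directions. It removes the equilibrium at $\PP$ by creating a small cycle of profitable deviations there. By Theorem~\ref{thm:span}, a mixed equilibrium survives whenever \eqref{eq:span} fails. Thus strong sustainment can be a much weaker guarantee than full sustainment, in line with Jackson's criticism of mechanisms that ignore mixed strategies \cite{Jackson}.

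\section{Analysis of Time-Varying Intervention Rules}\label{sec:dynamic}

Throughout this section $m=1$, so each $g_i$ is a positive number.

\subsection{Delayed Rules for Far-Sighted Users}

Consider a frame of $T$ slots. In slot $t$ the users choose $\p^t$ simultaneously, and the device reads
\[
y^t=\sum_ig_ip_i^t+\xi^t .
\]
The errors $\xi^t$ are i.i.d., independent of the play up to and including slot $t$, with mean zero and $|\xi^t|\le\sigma$. The case $\sigma=0$ is allowed. A \emph{delayed rule} sets the jamming power in slot $t$ as a function of $y^1,\ldots,y^{t-1}$. The users observe past powers and readings, may randomize, and maximize the expected sum of their remaining utilities. The solution concept is subgame perfect equilibrium (SPE).

Let $V_i(z)=U_i(\gamma_i(z,\PP))$. We assume one of the following.
\begin{enumerate}
\item[(U1)] The utilities are dB-concave, and the functions $V_1',\ldots,V_N'$ are linearly independent on $(0,P_0)$.
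\item[(U2)] The utilities are Shannon utilities, the numbers $b_i(\PP)$ are distinct, and $\sum_{i\ne j}g_ih_{ij}/h_{ii}<g_j$ for all $j$.
\end{enumerate}
For $U_i=\log$ we have $V_i'(z)=-1/(z+b_i(\PP))$. So (U1) holds exactly when the $b_i(\PP)$ are distinct, however strong the interference and wherever the receiver is. Some asymmetry is unavoidable, because two interchangeable users cannot behave differently in a unique equilibrium.

\begin{theorem}\label{thm:memory}
Fix the network, the utilities, the target $\ps$, and $P_0$.
\begin{enumerate}
\item[(i)] Suppose that $P_0>PB^-$ and that (U1) or (U2) holds. There is a constant $C$ such that, for every $T$ and $\sigma$, some delayed rule with one receiver induces a game with exactly one SPE. On its path, the users choose $\ps$ and the device is silent in all but at most $C(1+\sigma T)$ final slots.
\item[(ii)] Suppose that $P_0<PB^-$. There is $c>0$ such that, for every $T$, every monitoring technology, every rule, and every NE, the expected fraction of slots in which the users choose $\ps$ is at most $1-c$.
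\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:memory}.
\end{IEEEproof}

The device never learns who deviated. It relies instead on the fact that weak and strong jamming hurt different users in different proportions. By adjusting $N$ jamming levels at the end of the frame, it can move the $N$ payoffs in any direction. This gives each user its own price on the common reading, as an ambient tax would \cite{Segerson}, and removes the restriction \eqref{eq:span}.

Individual prices over the whole signal range in every slot would need a closing phase whose length is proportional to $T$. We apply them only within distance $\sigma+1/T$ of $y^\star$, which is enough to single out the target. Larger excesses create a debt that is repaid by jamming entire slots, and this never happens on the equilibrium path. Using continuation payoffs as transfers \cite{FLM} and using a closing phase in a finite game \cite{BK} are classical ideas. What this construction adds is uniqueness from one scalar reading and one collective punishment.

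Under strong interference, Shannon users may do better by taking turns. Static rules cannot induce zero power \cite{XPS}, but delayed rules can.

\begin{corollary}\label{cor:tdma}
Suppose that the utilities are Shannon utilities and that the $b_i(\PP)$ are distinct. Let $\q^1,\ldots,\q^M\in\prod_i\{0,P_i\}$ be a schedule that, without jamming, gives each user $i$ an average rate above $V_i(P_0)$. Then the conclusion of Theorem~\ref{thm:memory}(i) holds with the periodic repetition of this schedule in place of $\ps$.
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:memory}.
\end{IEEEproof}

\subsection{Dynamic Adjustment With Myopic Users}

In the adjustment process of \cite[Algorithm~1]{XPS}, the designer announces a static rule $f^t$ at step $t$. Every user $i$ then simultaneously chooses a best response to $\p_{-i}^{t-1}$ under $f^t$. Measurements are exact.

\begin{theorem}\label{thm:steer}
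Suppose that $P_0>PB^+$ and that the pairs $(g_iP_i,b_i(\PP))$ are distinct. There are Lipschitz static rules $f^1,\ldots,f^{N+3}$ with one receiver such that, from any initial profile, all best responses are unique and $\p^{N+2}=\ps$. The rule $f^{N+3}$ then keeps the users at $\ps$ without jamming.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:steer}.
\end{IEEEproof}

The rules address one user at a time through its power limit. At each step, all users but one accept an offer to raise their power slightly. The remaining user is already at full power and takes a second offer, which is designed for it. The device may jam during these steps.

\section{Implementation Issues}\label{sec:impl}

\subsection{Comparison of Requirements}

Table~\ref{tab} collects the results. Delayed rules have the lowest budget threshold and need no reaction within a slot. Their cost is that the designer must know the utilities. In addition, the constant $C$ depends on the network, the utilities, the target, and $P_0$. It can be large when $N$ is large, when users are nearly alike, or when $P_0$ is close to $PB^-$.

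\begin{table}[h]
\centering
\caption{Requirements of the Schemes, Under the Hypotheses of the Cited Results}\label{tab}
\begin{tabular}{|l|l|c|c|c|}
\hline
Rule & Guarantee & Receivers & Budget & Result\\
\hline
Static, Lipschitz & Only NE, mixed included & $N'$ to $N$, generically & large & Theorem~\ref{thm:span}\\
Static & Only pure NE & $2$ & $>PB$ & Theorem~\ref{thm:two}\\
Delayed & Only SPE & $1$ & $>PB^-$ & Theorem~\ref{thm:memory}\\
Sequence of static rules & Myopic convergence & $1$ & $>PB^+$ & Theorem~\ref{thm:steer}\\
\hline
\end{tabular}
\end{table}

\subsection{An Example}

Let $N=3$, $P_i=4$, $a_{ij}=1$, $(\nu_1,\nu_2,\nu_3)=(1,2,3)$, $U_i=\log$, and $\ps=(1,2,4)$. Then the $\theta_i^\star$ are $7$, $3.5$, $1.5$, the $b_i(\PP)$ are $9$, $10$, $11$, and $(PB^-,PB,PB^+)=(19,21,27)$.

Take one receiver with gains $(1,1,1)$. By Theorem~\ref{thm:two}(i), no static rule strongly sustains the target. A second receiver with gains $(3,2,1)$ permits full sustainment, with $\lambda=(-3.5,3.5)$. A second receiver with gains $(2,1,3)$ does not: the equalities in \eqref{eq:span} force $\lambda=(0,3.5)$, which violates the inequality for user 3. With a delayed rule, the first receiver alone suffices for every $P_0>19$. This includes budgets at which no static rule with $f(y^\star)=0$ makes the target an equilibrium at all.

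\section{Conclusion}\label{sec:concl}

A static Lipschitz rule needs, for almost every target, at least one receiver per restrained user to exclude all other equilibria. A rule with memory needs only one receiver, at the optimal budget threshold, when the utilities are known and satisfy (U1) or (U2). We have not determined whether one receiver suffices for far-sighted users with unknown utilities. The smallest budget for full sustainment by static rules, and the case of unbounded measurement errors, also remain open.

\appendices

\section{Proof of Theorem~\ref{thm:span}}\label{app:span}

Given $P_0$, choose $\underline p_i\in(0,P_i)$ with $\underline p_i/\nu_i<P_i/(P_0+b_i(\PP))$. Under every static rule, $P_i$ strictly dominates all powers $p_i\le\underline p_i$. We may therefore restrict the game to the box $\prod_i[\underline p_i,P_i]$ without changing its equilibria. By Glicksberg's theorem \cite{Glicksberg}, a game with compact metric action sets and continuous payoffs has a mixed NE. So every continuous rule has one.

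Clearly (b) implies (c) and (d).

\emph{(a) implies (b).} Let $\omega_i=\langle\lambda,g_i\rangle$, $c=\min_i\nu_i$, and $s=\langle\lambda,y-y^\star\rangle=\sum_i\omega_i(p_i-p_i^\star)$. With $[x]^+=\max\{x,0\}$, define
\[
f(y)=\min\bigl\{P_0,\ c\,(e^{[s]^+/c}-1)\bigr\},
\]
where $P_0$ exceeds the second term at all feasible signals. This rule is Lipschitz. Since $b_i\ge c$, the function $\log(f+b_i)=\log(ce^{[s]^+/c}+b_i-c)$ is convex in $p_i$. Hence $\log\gamma_i$ is strictly concave in $p_i$, and so is every dB-concave utility. Best responses to mixed strategies are thus unique, and every NE is pure and strict. It remains to show that a NE $\p$ equals $\ps$.

Suppose that $s>0$. A user with $\omega_i\le0$ chooses $P_i$ and lies outside $\Nt$, so it contributes nothing to $s$. Hence $p_j>p_j^\star$ for some $j$. Lemma~\ref{lem:yates} gives $i\in\Nt$ with $\theta_i(\p)<\theta_i^\star=\omega_i$. Then
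\[
\frac{f+b_i}{p_i}=\Bigl(1+\frac f{b_i}\Bigr)\theta_i(\p)<\Bigl(1+\frac fc\Bigr)\omega_i=\partial_if ,
\]
and by \eqref{eq:der} user $i$ gains by lowering its power.

Suppose that $s\le0$ and $\p\ne\ps$. Then $p_j<p_j^\star$ for some $j$, since otherwise $s>0$. Lemma~\ref{lem:yates} gives $i$ with $p_i<P_i$ and $\theta_i(\p)>\theta_i^\star\ge[\omega_i]^+$. Here $f=0$ and its right derivative is at most $[\omega_i]^+$. So user $i$ gains by raising its power.

\emph{Each of (c) and (d) implies (a).} Mollify the given rule $f$ to obtain smooth rules $f_n$ with values in $[0,P_0]$ that converge to $f$ uniformly on compact sets. Let $\pi^n$ be a mixed NE under $f_n$, with expectation $\E_n$. The payoffs converge uniformly on the box, so every weak limit point of $(\pi^n)$ is a NE under $f$. By compactness and full sustainment, $\pi^n$ converges weakly to the point mass at $\ps$.

User $i$'s expected payoff against $\pi_{-i}^n$ is continuously differentiable in $p_i$. It is maximized at each point of the support of $\pi_i^n$, and $\underline p_i$ is not such a point. Multiplying its derivative by $p_i$ and using \eqref{eq:der}, we obtain on that support
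\begin{equation}\label{eq:foc}
\E_n\Bigl[w_i\Bigl(\frac1{\gamma_i}-\langle\nabla f_n(G\p),g_i\rangle\Bigr)\Bigm|p_i\Bigr]\ge0,\quad\text{with equality if }p_i<P_i .
\end{equation}
Here $\gamma_i=\gamma_i(f_n(G\p),\p)$ and $w_i=\gamma_i^2U_i'(\gamma_i)$. The variables $1/\gamma_i$ and $w_i$ are uniformly bounded. Since $f(y^\star)=0$, they converge in probability to $\theta_i^\star$ and to a constant $w_i^\star>0$. Put $\lambda^n=\E_n[\nabla f_n(G\p)]$.

Under (c), the gradients are bounded by the Lipschitz constant of $f$, so $\lambda^n\to\lambda$ along a subsequence. The average of the left side of \eqref{eq:foc} over $p_i$ then converges to $w_i^\star(\theta_i^\star-\langle\lambda,g_i\rangle)$. This average lies between $0$ and a constant times $\pi_i^n(\{P_i\})$, and the latter tends to $0$ for $i\in\Nt$. This proves \eqref{eq:span}.

Under (d), we have $w_i\equiv1$. For $i\in\Nt$ and large $n$, strictness implies that $p_i^\star$ is better than $P_i$ against $\pi^n_{-i}$, so $P_i$ is outside the support. Averaging \eqref{eq:foc} shows that the vector $(\E_n[1/\gamma_i])_i$ lies in the cone
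\[
\{G^{\mathsf T}\lambda+x:\ \lambda\in\R^m,\ x\ge0,\ x_i=0\text{ for }i\in\Nt\}.
\]
This cone is finitely generated and hence closed. It therefore contains the limit $(\theta_i^\star)_i$, which is \eqref{eq:span}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}

\subsection{One Receiver}

Let $i$ be the stated user. If $\ps$ is a NE and $f(y^\star)=0$, then user $i$'s incentive constraints give
\[
f(y^\star+x)\ge x\,\theta_i^\star/g_i\qquad(0\le x\le g_iD_i).
\]
Raise $p_i$ slightly and lower the power of another user in $\Nt$ so that the signal is unchanged. At the new profile $\p$, every $l\in\Nt$ satisfies $g_l(P_l-p_l)\le g_iD_i$ and $\theta_l(\p)/g_l\le\theta_i^\star/g_i$. This holds for $l=i$ by monotonicity and for the other users by continuity. Hence no user in $\Nt$ gains by raising its power, and the remaining users cannot raise theirs. No user gains by lowering its power, since the jamming is already zero. So $\p$ is a second NE.

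\subsection{Two Receivers}

We assume the following. Each condition fails only on a set of $(\nu_1,\ldots,\nu_N,G)$ of measure zero, where (G1) uses $N'\ge2$.
\begin{enumerate}
\item[(G1)] No two $g_i$ are parallel, and $G(\PP-\ps)$ is not parallel to any $g_i$ with $i\in\Nt$.
\item[(G2)] No three of the lines $\{\lambda:\langle\lambda,g_i\rangle=\theta_i(\PP)\}$ meet in a point.
\item[(G3)] $b_j(\PP)-a_{jk}P_k\ne b_k(\PP)-a_{kj}P_j$ for all $j\ne k$.
\end{enumerate}

\emph{Step 1: Constants.} The polyhedron $\{\lambda:\langle\lambda,g_i\rangle\le\theta_i(\PP)\text{ for all }i\}$ contains $0$ and no line, so it has a vertex $\lambda$. By (G2), exactly two constraints are tight there, say those of $j$ and $k$. Let $\|\cdot\|$ be the $\ell_1$ norm in the basis $g_j,g_k$. Distances and $|\cdot|$ remain Euclidean. Choose $0<\kappa<\min_i\theta_i(\PP)$ with
\begin{equation}\label{eq:kappa}
\langle\lambda,g_i\rangle+\kappa\|g_i\|<\theta_i(\PP)-\kappa\qquad(i\ne j,k).
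\end{equation}
For $i\in\Nt$ let $\ell_i$ be the line $y^\star+\R g_i$. By (G1), there is $d>0$ such that $G\PP$ has distance at least $4d$ from each of these lines. Choose $0<r<\min_iP_i$ so that, for all $\p\in Q=\prod_i[P_i-r,P_i]$, all $z\in[0,r]$, and all $i$,
\begin{equation}\label{eq:Q}
|G\p-G\PP|\le d,\qquad\Bigl|\frac{z+b_i(\p)}{p_i}-\theta_i(\PP)\Bigr|<\kappa .
\end{equation}
Choose $\epsilon>0$ with $2\epsilon<\min\{r,P_0,\min_ir\nu_i/(2P_i)\}$. Then a user always gains from raising its power by at least $r/2$ if it meets jamming of at most $2\epsilon$ afterwards.

\emph{Step 2: Punishment cones.} For $i\in\Nt$ let $C_i$ be the open cone with apex $y^\star$, axis direction $g_i$, and half-angle $\delta$. Feasible signals in $C_i$ lie within $O(\delta)$ of $\ell_i$. So for small $\delta$:
\begin{enumerate}
\item[(C1)] the closures of the cones meet only at $y^\star$, and $C_i$ misses the ray $y^\star+\R_+g_l$ for every $l\ne i$;
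\item[(C2)] every feasible signal in $C_i$ is within distance $d$ of $\ell_i$;
\item[(C3)] no two feasible signals in $C_i$ differ by $(r/2)g_l$ with $l\ne i$.
\end{enumerate}
For $y\in C_i$, let $t=|y-y^\star|/|g_i|$, let $\varphi$ be the angle between $y-y^\star$ and $g_i$, and put
\[
F(y)=(1-\varphi/\delta)\min\{P_0,\ \theta_i^\star t+t^2\}.
\]
Put $F=0$ outside the cones. The function $F$ is Lipschitz.

\emph{Step 3: A cycle near $\PP$.} Let $c_j=b_j(\PP)-a_{jk}P_k$ and $c_k=b_k(\PP)-a_{kj}P_j$. By (G3), we may name the two users so that $c_j>c_k$. Keep all other users at full power and put $E=p_0+a_{jk}p_k+a_{kj}p_j$. Then
\[
1/\gamma_j=(E+c_j)/p_j-a_{kj},\qquad 1/\gamma_k=(E+c_k)/p_k-a_{jk}.
\]
If user $l\in\{j,k\}$ multiplies its power by $x$, it is indifferent exactly when $E$ becomes $x(E+c_l)-c_l$, and it gains when the new value is smaller.

For $\varrho<1$, start at $\q^1=\PP$ and make four moves: $j$ scales its power by $\varrho$, then $k$ does so, then $j$ returns to $P_j$, and then $k$ returns to $P_k$. Call the intermediate profiles $\q^2,\q^3,\q^4$. The four increasing indifference maps compose to
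\[
E\ \mapsto\ E+(1/\varrho-1)^2(c_j-c_k)>E .
\]
(This is an ordinal analogue of the four-cycle test for a potential \cite{MS}.) Give $\q^1$ the jamming level $z_1=\epsilon$, and choose $z_2,z_3,z_4$ in turn slightly below the indifference levels. Then each of the four moves between the outcomes $(z_n,\q^n)$, including the return to $(z_1,\q^1)$, strictly benefits the mover. For $\varrho$ close to $1$, we have $\q^n\in Q$ and $z_n\in(0,2\epsilon)$ for all $n$.

\emph{Step 4: The rule.} Let $\chi:\R^2\to[0,1]$ be Lipschitz, equal to $1$ within distance $d$ of $G\PP$ and to $0$ beyond distance $2d$. Define
\[
e_n(y)=\bigl[z_n+\langle\lambda,y-G\q^n\rangle+\kappa\|y-G\q^n\|\bigr]^+,\qquad
e=\chi\min\{2\epsilon,e_1,\ldots,e_4\},
\]
and $f=\max\{F,e\}$. This is a Lipschitz rule with $f(y^\star)=0$. Since $P_0>PB$, we have $f(y^\star+tg_i)>\theta_i^\star t$ for $0<t\le D_i$. Hence $\ps$ is a strict NE.

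\emph{Step 5: Uniqueness.} Let $\p$ be a pure NE with signal $y$. Call user $i$ \emph{low} if $P_i-p_i>r$.

If $i$ is low, the points $y+tg_i$ with $r/2\le t\le P_i-p_i$ lie in the union of the cones, by the choice of $\epsilon$. By connectedness they lie in a single cone, and by (C3) it is $C_i$. By (C2), the whole line $y+\R g_i$ is within $d$ of $\ell_i$, so $e$ vanishes on it. A point $y+tg_i$ with $0<t\le P_i-p_i$ outside the cones would then give user $i$ more power and no jamming. Hence all these points lie in $C_i$, and $y$ lies in its closure.

If at least two users are low, (C1) gives $y=y^\star$. If also $\p\ne\ps$, some user is below its target, and Lemma~\ref{lem:yates} gives $i$ with $p_i<P_i$ and $\theta_i(\p)>\theta_i^\star$. The right derivative $\partial_if$ is $\theta_i^\star$ or $0$, so this user gains by raising its power. Hence $\p=\ps$.

If exactly one user $i$ is low, then $(P_i,\p_{-i})$ lies in $Q$ and its signal lies in $C_i$. This contradicts (C2), \eqref{eq:Q}, and the choice of $d$.

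If no user is low, then $\p\in Q$, where $f=\min\{2\epsilon,e_1,\ldots,e_4\}$. Take a piece that attains this minimum at $y$. A deviation within $Q$ that is profitable under this piece is also profitable under $f$. The constant piece would force $\p=\PP$, where it does not attain the minimum because $z_1<2\epsilon$. So the piece is some $e_n$. By \eqref{eq:der}, \eqref{eq:kappa}, and \eqref{eq:Q}, every user other than $j,k$ is at full power. Therefore
\[
\|y-G\q^n\|=|p_j-q_j^n|+|p_k-q_k^n| .
\]
If $p_l<q_l^n$ for some $l\in\{j,k\}$, then $\partial_le_n\le\theta_l(\PP)-\kappa$, and $l$ gains by raising its power. So $\p\ge\q^n$ and $e_n(y)>0$. If $p_l>q_l^n$, then $\partial_le_n=\theta_l(\PP)+\kappa$, and $l$ gains by lowering its power. So $\p=\q^n$ and $f(y)=z_n$. But then the next move of the cycle is profitable, a contradiction. \hfill$\blacksquare$

\section{Proofs of Theorem~\ref{thm:memory} and Corollary~\ref{cor:tdma}}\label{app:memory}

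Write $u_i(\p)=U_i(\gamma_i(0,\p))$, $\mu_i=\partial u_i/\partial p_i$, $\tau_i=\mu_i(\ps)/g_i>0$, and $s(\p)=\sum_ig_i(p_i-p_i^\star)$. Symbols $u$, $V$, $\tau$ without an index denote vectors in $\R^N$.

\subsection{A Game With Individual Taxes on the Aggregate}

\begin{lemma}\label{lem:tax}
Assume (U1) or (U2). Let each $\psi_i:\R\to\R$ be convex, with $\psi_i(s)=\tau_is$ near $s=0$. Then $\ps$ is the only NE, mixed equilibria included, of the game with payoffs $u_i(\p)-\psi_i(s(\p))$.
\end{lemma}
\begin{IEEEproof}
Each payoff is strictly concave in the user's own power, so every NE is pure. Under (U1) it is also positive, since $U_i(0)=-\infty$. The profile $\ps$ satisfies the first-order conditions and is thus a NE.

Let $\p\ne\ps$ be a NE. By convexity, the one-sided derivatives of $\psi_i$ are at least $\tau_i$ for $s\ge0$ and at most $\tau_i$ for $s\le0$. We therefore obtain a profitable deviation from the following claim.
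\begin{itemize}
\item If $s(\p)\ge0$, some user has $p_i>p_i^\star$ and $\mu_i(\p)<\mu_i(\ps)$.
\item If $s(\p)\le0$, some user has $p_i<p_i^\star$ and $\mu_i(\p)>\mu_i(\ps)$.
\end{itemize}

Under (U1), we have $\mu_i(\p)=\Phi_i'(-\log\theta_i(\p))/p_i$, where $\Phi_i(t)=U_i(e^t)$ has a positive nonincreasing derivative. The claim follows from Lemma~\ref{lem:yates}.

Under (U2), we have $1/\mu_i(\p)=p_i+(\sum_{j\ne i}h_{ij}p_j+n_i)/h_{ii}$. Let $\Delta=\p-\ps$ and $S=\{i:\Delta_i>0\}$, and suppose that $s(\p)\ge0$. Then
\[
\sum_{i\in S}g_i\Bigl(\frac1{\mu_i(\p)}-\frac1{\mu_i(\ps)}\Bigr)
\ge\sum_{i\in S}g_i\Delta_i-\sum_{j\notin S}|\Delta_j|\sum_{i\ne j}\frac{g_ih_{ij}}{h_{ii}} .
\]
The right side exceeds $s(\p)$ if some $\Delta_j<0$, and otherwise equals $s(\p)>0$. So some term on the left is positive, which gives the first case. Replacing $\Delta$ by $-\Delta$ gives the second.
\end{IEEEproof}

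\subsection{Proof of Theorem~\ref{thm:memory}(i)}

\emph{Step 1: Transfers from jamming.} The functions $V_i'$ are linearly independent under (U2) as well. Indeed,
\[
V_i'(z)=\frac1{z+b_i(\PP)+h_{ii}P_i/h_{i0}}-\frac1{z+b_i(\PP)} .
\]
In a nontrivial linear combination, take the smallest $b_i(\PP)$ with a nonzero coefficient. The pole at $-b_i(\PP)$ cannot cancel.

Thus the vectors $V'(z)$, $0<z<P_0$, span $\R^N$. Choose $\bar z_1,\ldots,\bar z_N$ at which they form a basis, and let $W=\sum_lV(\bar z_l)$. By the inverse function theorem, there are $\rho>0$ and continuous functions $\zeta_1,\ldots,\zeta_N$ with values in $(0,P_0)$ such that
\begin{equation}\label{eq:ift}
\sum_{l=1}^NV(\zeta_l(x))=W-x\qquad\text{for all }x\in\R^N\text{ with }|x|\le\rho .
\end{equation}

\emph{Step 2: The rule.} Let $v=u(\ps)-V(P_0)$. All entries of $v$ are positive because $P_0>PB^-$. Choose $K$ with $Kv_i\ge\tau_i$ for all $i$. Put $\eta=\sigma+1/T$ and
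\[
\alpha(s)=\max\{-\eta,\min\{s,\eta\}\},\qquad\beta(s)=K[s-\eta]^+ .
\]
Let
\[
\bar B=1+K\sum_ig_iP_i,\qquad
n=\Bigl\lceil\frac{(1+\sigma T)|\tau|+\bar B|v|}{\rho}\Bigr\rceil,\qquad L=nN .
\]
Then $L\le C(1+\sigma T)$ with $C$ independent of $T$ and $\sigma$. If $L\ge T$, a device that is always silent proves the claim, since full power in every slot is then the only SPE. So let $L<T$.

The device keeps a balance $A$ and a debt $B$, both initially zero. Each of the first $T-L$ slots is of one of two types.
\begin{itemize}
\item If $B<1$, the slot is \emph{regular}. The device is silent. It then adds $\alpha(y^t-y^\star)$ to $A$ and $\beta(y^t-y^\star)$ to $B$.
\item If $B\ge1$, the slot is a \emph{penalty slot}. The device transmits $P_0$, ignores its reading, and subtracts $1$ from $B$.
\end{itemize}
After any history, $|A|\le\eta T=1+\sigma T$. Also $0\le B\le\bar B$, because $y^t-y^\star-\eta\le\sum_ig_iP_i$. Hence, after slot $T-L$, the vector $x=(A\tau+Bv)/n$ satisfies $|x|\le\rho$. In the last $L$ slots the device ignores its readings and transmits the sequence $\zeta_1(x),\ldots,\zeta_N(x)$, repeated $n$ times.

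\emph{Step 3: Backward induction.} In the last $L$ slots the users cannot influence the jamming. By backward induction, they choose $\PP$ in each of these slots after every history. By \eqref{eq:ift}, their total payoff vector from these slots is $nW-A\tau-Bv$.

We claim that every subgame that starts $k$ slots before this closing phase, in state $(A,B)$, has exactly one SPE, with payoff vector
\begin{equation}\label{eq:value}
k\,u(\ps)+nW-A\tau-Bv .
\end{equation}
The case $k=0$ has just been shown. Assume the claim for $k-1$. Then the SPE of the subgame correspond to the NE of its first slot, with continuation payoffs given by \eqref{eq:value} for $k-1$.

In a penalty slot, the continuation payoff does not depend on the current powers, so $P_i$ is strictly dominant. The slot pays $V(P_0)=u(\ps)-v$, and lowering $B$ by one adds $v$. This gives \eqref{eq:value}.

In a regular slot, user $i$'s expected total payoff is a constant plus $u_i(\p)-\psi_i(s(\p))$, where
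\[
\psi_i(s)=\E\bigl[\tau_i\alpha(s+\xi)+v_i\beta(s+\xi)\bigr].
\]
The function $\tau_i\alpha+v_i\beta$ is continuous and piecewise linear, with successive slopes $0\le\tau_i\le Kv_i$. So it is convex, and so is $\psi_i$. For $|s|\le1/T$ we have $|s+\xi|\le\eta$, and $\E\xi=0$ gives $\psi_i(s)=\tau_is$. By Lemma~\ref{lem:tax}, the only NE of the slot is $\ps$. Since $\psi_i(0)=0$, we again obtain \eqref{eq:value}.

On the equilibrium path, $|y^t-y^\star|\le\sigma<\eta$, so $B$ stays at zero. All of the first $T-L$ slots are therefore regular. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:memory}(ii)}

Since $P_0<PB^-$, some user has $V_i(P_0)>u_i(\ps)$. By always choosing $P_i$, this user obtains at least $V_i(P_0)$ in every slot. It never obtains more than $\bar u=U_i(P_i/\nu_i)$, and it obtains at most $u_i(\ps)$ when $\ps$ is played. If $\phi$ is the expected fraction of such slots in a NE, then $\phi\,u_i(\ps)+(1-\phi)\bar u\ge V_i(P_0)$. Hence $\phi\le(\bar u-V_i(P_0))/(\bar u-u_i(\ps))<1$. \hfill$\blacksquare$

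\subsection{Proof of Corollary~\ref{cor:tdma}}

Step 1 above did not use weak interference. Group the slots into rounds of length $M$, and let $v=\sum_{l=1}^M(u(\q^l)-V(P_0))$, which has positive entries. Put $\tau_i^l=0$ if $q_i^l=P_i$, and choose $\tau_i^l>h_{ii}/(g_in_i)$ if $q_i^l=0$. Take $K$ with $Kv_i\ge\tau_i^l$ for all $i$ and $l$.

A round that starts with $B\ge1$ is jammed at $P_0$ throughout and lowers $B$ by one. In slot $l$ of any other round, the device is silent. It adds $\alpha(y^t-G\q^l)\tau^l$ to a vector balance, which replaces $A\tau$, and adds $\beta(y^t-G\q^l)$ to $B$. The balance has norm at most $(1+\sigma T)\max_l|\tau^l|$, and $B\le1+MK\sum_ig_iP_i$. So a closing phase of length $O(1+\sigma T)$ settles both. The fewer than $M$ leftover slots are appended to it with the device silent.

The induction of Step 3 now applies, with the scheduled payoffs in place of $u(\ps)$, once we check the regular slots. Payoffs there are strictly concave in own power, and $0<\mu_i\le h_{ii}/n_i$. Hence $\q^l$ is a NE and every NE is pure. Let $\p\ne\q^l$. If $G\p\ge G\q^l$, some user scheduled to be off transmits. Its marginal tax is at least $g_i\tau_i^l>\mu_i$, so it gains by lowering its power. If $G\p\le G\q^l$, some user scheduled to be on is below full power. Its marginal tax is zero, so it gains by raising its power. \hfill$\blacksquare$

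\section{Proof of Theorem~\ref{thm:steer}}\label{app:steer}

Measure each power at the device's receiver, that is, replace $p_i$ by $g_ip_i$. This changes neither preferences nor $PB^+$, so we may assume that $g_i=1$. Let $f^1\equiv0$. Then $\p^1=\PP$.

\emph{Separating the users.} The affine functions $z\mapsto(z+b_i(\PP))/P_i$ are distinct. Choose $z\in(0,P_0)$ at which their values $\vartheta_i$ are distinct, and relabel so that $\vartheta_1>\cdots>\vartheta_N$. Let $Y=\sum_iP_i$, and let $\epsilon>0$ be small. Let $f^2$ be continuous, equal to $z$ for $y\ge Y$, and constant for $y\le Y-(N-1)\epsilon$. On $[Y-l\epsilon,Y-(l-1)\epsilon]$, $l=1,\ldots,N-1$, give it the slope $(\vartheta_l+\vartheta_{l+1})/2$.

For small $\epsilon$, this rule is positive. On the sloped pieces, $(f^2+b_i(\PP))/p_i=\vartheta_i+O(\epsilon)$. By \eqref{eq:der}, user $i$'s SINR against $\PP_{-i}$ increases strictly up to $P_i-(i-1)\epsilon$ and decreases strictly afterwards. This proves the case $k=0$ of
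\begin{equation}\label{eq:inv}
p_i^{k+2}=\begin{cases}p_i^\star-(N-k)\epsilon,&i\le k,\\ P_i-(i-k-1)\epsilon,&i>k,\end{cases}\qquad k=0,\ldots,N .
\end{equation}

\emph{Placing the users.} Every power $q$ that \eqref{eq:inv} assigns to user $i$ is at least $p_i^\star-N\epsilon$. Since $P_0>PB^+$, we can take $\epsilon$ small and then $K$ large so that all these powers satisfy
\begin{equation}\label{eq:K}
q>0,\qquad(P_i-q)\,b_i(\PP)/q<P_0,\qquad K>b_i(\PP)/q,\qquad K\epsilon\ge P_0 .
\end{equation}
Suppose that \eqref{eq:inv} holds for $k-1$, and let $\hat y$ be the signal at that profile. Define
\[
f^{k+2}(y)=\min\bigl\{P_0,\ K|y-\hat y-\epsilon|,\ K|y-\hat y+D_k+(N-k)\epsilon|\bigr\}.
\]
This rule has two zeros. Each user $i\ne k$ can reach the upper zero by adding $\epsilon$ to its power. User $k$ is at full power, so it stays at distance at least $\epsilon$ from the upper zero, but it can reach the lower one. In both cases, the power $q$ at the user's highest reachable zero is the one prescribed by \eqref{eq:inv}.

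Any power below $q$ is strictly worse than $q$. By \eqref{eq:K}, a power $x\in(q,P_i]$ meets jamming
\[
\min\{P_0,K(x-q)\}>(x-q)\,b_i(\p^{k+1})/q ,
\]
so it is also strictly worse. This proves \eqref{eq:inv} for $k$, and $k=N$ gives $\p^{N+2}=\ps$. The same inequality shows that $\ps$ is a strict NE under $f^{N+3}(y)=\min\{P_0,K|y-y^\star|\}$. \hfill$\blacksquare$

\end{document}
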